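# STRONG CONVERGENCE OF THE PROXIMAL POINT ALGORITHM FOR TYPICAL NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be $\ell^p$ or $L^p[0,1]$, where $1<p<\infty$. We prove that there is a residual set of equivalent norms on $X$, all uniformly convex and uniformly smooth, for which every nonexpansive mapping of the whole space into itself is either a translation or demicompact. Let $A$ be m-accretive with respect to such a norm, with $A^{-1}0\neq\emptyset$, and let $\limsup_{n\to\infty}\lambda_n>0$. Then the unmodified proximal point algorithm $x_{n+1}=J_{\lambda_n}x_n$ converges strongly to a zero of $A$, uniformly on bounded sets of initial points. In particular, the failure of strong convergence in $\ell^2$ disappears after an arbitrarily small change of the norm. We also apply the result to Mann's iteration and to the nonlinear ergodic theorem.

*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46B03.

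*Key words and phrases.* Strong convergence, accretive operator, proximal point algorithm, renorming, Baire category, distortion.

## 1. Introduction

All Banach spaces in this paper are real, and $\mathbf N=\{1,2,\dots\}$. Let $A$ be an m-accretive operator in a Banach space $E$ with $A^{-1}0\ne\emptyset$, and let $J_\lambda=(I+\lambda A)^{-1}$. The proximal point algorithm is
$$x_1=x\in E,\qquad x_{n+1}=J_{\lambda_n}x_n\quad(n\in\mathbf N),\tag{1}$$
where $\{\lambda_n\}\subset(0,\infty)$. Rockafellar [26] proved its weak convergence in a Hilbert space when $\liminf\lambda_n>0$, and Güler [13] showed that the convergence need not be strong. Related counterexamples for averaged mappings, alternating projections and Cesàro means are given in [11, 15, 2].

Strong convergence has since been obtained either by restricting the operator, as in [23, 21], or by changing the algorithm. Kamimura and Takahashi [17] used the anchored iteration $x_{n+1}=\alpha_nx+(1-\alpha_n)J_{\lambda_n}x_n$. Nakajo [20] proved strong convergence of this iteration and of its implicit form in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Aoyama and Toyoda [1] weakened his conditions on the parameters of the explicit iteration.

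These theorems cover a large class of Banach spaces, whereas the counterexamples that motivate them are built in a Hilbert space. So one may ask whether the anchor is needed in every infinite-dimensional space of the class. We prove that it is not. *For most equivalent norms on $\ell^p$ or $L^p[0,1]$, $1<p<\infty$, in the sense of Baire category, (1) converges strongly for every m-accretive operator with a zero, provided that $\limsup\lambda_n>0$.* We know of no earlier example of an infinite-dimensional Banach space with this property.

Accretivity is understood with respect to the new norm, so the theorem does not solve monotone inclusions posed in the original one. The norms are not explicit. We also use that resolvents are defined on the whole space, and we do not treat the weaker range condition of [20].

Generic convergence theorems for a fixed norm and a typical mapping are well known [25]. Here the norm is typical and the mapping is arbitrary. Typical norms were used by Domínguez Benavides and Phothi [9] for the existence of fixed points, and by Bosznay and Garay [4] to exclude contractive projections in finite dimensions.

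In section 3, we show that certain nonexpansive retracts of an ultrapower must be linear when the norm is typical. In section 4, we prove a distortion property by the entropy method of Odell and Schlumprecht [22]. The main theorems are in section 5, and applications are in section 6.

## 2. Preliminaries and Lemmas

We denote by $F(T)$ the fixed point set of a mapping $T$, by $J$ the duality mapping, and by $\delta_E$ the modulus of convexity of $E$. A mapping $T:E\to E$ is *demicompact* [23] if every bounded sequence $\{x_n\}$ for which $\{x_n-Tx_n\}$ converges has a convergent subsequence. If $E$ is uniformly convex, $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$ [5]. The resolvents of an m-accretive operator are nonexpansive and satisfy $F(J_\lambda)=A^{-1}0$ and
$$\|J_\lambda x-J_1J_\lambda x\|\le\lambda^{-1}\|x-J_\lambda x\|;\tag{2}$$
see [20, Lemma 2.3].

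From now on, $(X,\|\cdot\|_0)$ is a separable, uniformly convex and uniformly smooth Banach space with duality mapping $j$. The set $\mathcal N(X)$ of all equivalent norms on $X$ is a Baire space for the topology of uniform convergence on the unit ball. Passing to the dual norm is a homeomorphism of $\mathcal N(X)$ onto $\mathcal N(X^*)$. The uniformly convex norms form a residual subset of $\mathcal N(X)$ by [10], and by duality so do the uniformly smooth ones; see also [8, Section II.4]. We say that a statement holds *for a typical norm* if it holds for all $N$ in a residual set of uniformly convex and uniformly smooth norms. Countably many such statements then hold simultaneously.

Fix a free ultrafilter $\mathcal U$ on $\mathbf N$. Let $\tilde X\supset X$ be the ultrapower of $X$, and let $[x_k]$ be the class of a bounded sequence; see [14]. Equivalent norms, Lipschitzian mappings, linear functionals and uniformly continuous functions on the unit sphere extend to $\tilde X$, and we keep the same symbols for the extensions. Uniform convexity and uniform smoothness are preserved, and the dual of $\tilde X$ is the ultrapower of $X^*$. For a uniformly smooth norm $\varphi$ and $[x_k]\neq0$, we have $\varphi'([x_k])[w_k]=\lim_{\mathcal U}\varphi'(x_k)w_k$. When a norm $N$ has been chosen, we put $E=(X,N)$ and $\tilde E=(\tilde X,N)$, and $\|\cdot\|$ and $J$ refer to $N$.

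Let $G$ be a uniformly convex and uniformly smooth Banach space. Let $\mathcal R(G)$ be the family of all nonempty fixed point sets of nonexpansive mappings of $G$ into itself. Each $F\in\mathcal R(G)$ is closed and convex. It is the range of a unique sunny nonexpansive retraction $P_F$ of $G$, and
$$\langle x-P_Fx,\;J(y-P_Fx)\rangle\le0\qquad(x\in G,\ y\in F);\tag{3}$$
see [24] or [20, Theorem 3.2 and Lemma 2.2]. For $p\in F$, the tangent cone and its largest subspace are
$$K(F,p)=\overline{\textstyle\bigcup_{t>0}t(F-p)},\qquad L(F,p)=K(F,p)\cap(-K(F,p)).$$
For a subspace $L$, let $L^\perp=\{w:\langle w,Jy\rangle=0\text{ for all }y\in L\}$. The following facts are standard.

**Lemma 2.1.** *Let $F\in\mathcal R(G)$ and $p\in F$.*

(i) *$K(F,p)$ and $L(F,p)$ belong to $\mathcal R(G)$. If $0\in F$, so does $\overline{\operatorname{span}}\,F$.*

(ii) *If $x-P_Fx\in K(F,P_Fx)$, then $x\in F$.*

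(iii) *If $F$ is a subspace, then $G=F\oplus F^\perp$ and $P_F$ is the corresponding linear projection.*

*Proof.* The family $\mathcal R(G)$ is invariant under translations and multiplication by nonzero scalars. If $F_1,F_2\in\mathcal R(G)$ intersect, strict convexity shows that $F_1\cap F_2$ is the fixed point set of $(P_{F_1}+P_{F_2})/2$.

Let $\{F_i\}\subset\mathcal R(G)$ be directed upward. The weak limit of $P_{F_i}x$ along an ultrafilter containing all tails defines a nonexpansive retraction onto $\overline{\bigcup F_i}$. So this set belongs to $\mathcal R(G)$. This proves the first part of (i). For the second, the cones $K(F,z)$, $z\in F$, are directed upward, because $K(F,z)\subset K(F,(z+z')/2)$. Their union is $\operatorname{span}F$ up to closure.

By (3), $\langle x-P_Fx,Jw\rangle\le0$ for all $w\in K(F,P_Fx)$. Taking $w=x-P_Fx$ gives (ii). If $F$ is a subspace, the same inequality gives $x-P_Fx\in F^\perp$. Since $F\cap F^\perp=\{0\}$, (iii) follows. □

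## 3. Typical Norms

The next two lemmas rest on the fact that every norm can be approximated by norms with a prescribed ridge.

**Lemma 3.1.** *Let $\varphi\in\mathcal N(X)$ be uniformly smooth. The following holds for a typical norm $N$. If $L$ is a subspace of $\tilde E$, $x\in L\setminus\{0\}$ and $(\varphi/N)'(x)$ does not vanish on $L$, then $\varphi'(x)$ vanishes on $L^\perp$.*

*Proof.* For a rational $c>0$ and an integer $m\ge2$, let $\mathcal B(c,m)$ be the set of all $N\in\mathcal N(X)$ for which there are $x,v,w\in\tilde X$ with $\|x\|_0=1$ and $\|v\|_0,\|w\|_0\le1$ such that, for $|s|,|t|\le1/m$,
$$\begin{gathered}N(x+sv+tw)\ge N(x+sv),\\ s\,(N-c\varphi)(x+sv)\ge s^2/m,\qquad|\varphi'(x)w|\ge1/m.\end{gathered}\tag{4}$$

This set is closed. In fact, let $N_k\in\mathcal B(c,m)$ and $N_k\to N$. The conditions are equicontinuous in $(s,t)$. So, choosing suitable terms of representing sequences, we find $x_k,v_k,w_k\in X$ which satisfy them for $N_k$ with an error of at most $1/k$. Then $[x_k],[v_k],[w_k]$ satisfy them for $N$.

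Next, let $N_0$ be uniformly smooth, let $0<\varepsilon<1$ and put
$$N_1=(1-\varepsilon)N_0+\varepsilon c\varphi,\qquad N=\max\{N_0,N_1\}.$$
Suppose that $N$ satisfies (4). The functions $N-c\varphi$ and $N_0-c\varphi$ have the same sign. So $N=N_0$ near $x+sv$ for small $s>0$, and $N=N_1$ near $x+sv$ for small $s<0$. The first inequality in (4) gives $N_0'(x+sv)w=0$ and $N_1'(x+sv)w=0$ in the respective cases. Letting $s\to0$, we get $N_0'(x)w=N_1'(x)w=0$. Hence $\varphi'(x)w=0$, a contradiction. Since norms $N$ of this form are dense, $\mathcal B(c,m)$ is nowhere dense.

Now let $N$ be a uniformly smooth norm for which the conclusion fails. There are $x,v\in L$ and $w\in L^\perp$ with $(N/\varphi)'(x)v>0$ and $\varphi'(x)w\ne0$. Moving $x$ slightly in the direction $v$, we may assume that $c=N(x)/\varphi(x)$ is rational. We may also normalize $x$, $v$ and $w$. Then $(N-c\varphi)(x)=0$ and $(N-c\varphi)'(x)v>0$. Since $w\in L^\perp$, (4) holds for large $m$. Thus $N$ lies in one of the countably many sets $\mathcal B(c,m)$. □

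**Lemma 3.2.** *The following holds for a typical norm $N$. Let $\ell\in\tilde X\setminus\{0\}$ satisfy $f(\ell)=0$ for all $f\in X^*$. If $y,y'\in X$ and $N(\ell+sy')\le N(\ell+sy)$ for all real $s$, then $y'=\theta y$ with $|\theta|\le1$.*

*Proof.* For $f\in X^*$ and $m\in\mathbf N$, let $\mathcal C(f,m)$ be the set of all $N$ for which there are $\ell,y,y'\in\tilde X$ with $\|\ell\|_0=1$, $\|y\|_0,\|y'\|_0\le m$, $f(\ell)=0$ and
$$|f(y')|\ge|f(y)|+1/m,\qquad N(\ell+sy')\le N(\ell+sy)\quad(|s|\le1).$$
This set is closed, as in Lemma 3.1. If $N=N_0+\varepsilon|f|$ with $N_0$ uniformly smooth and $\varepsilon>0$, then
$$N(\ell+sy)+N(\ell-sy)=2N(\ell)+2\varepsilon s|f(y)|+o(s)\qquad(s\downarrow0),$$
and likewise for $y'$. So $N\notin\mathcal C(f,m)$, and $\mathcal C(f,m)$ is nowhere dense.

Let $N$ avoid these sets for all $m$ and all $f$ in a countable dense subset of $X^*$. Then the hypothesis of the lemma implies $|f(y')|\le|f(y)|$ for all $f\in X^*$, which gives the conclusion. □

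For a bounded linear projection $\Pi$ on $X$ and $s>0$, put
$$\chi_s(x)=\big(\|\Pi x\|_0^2+s\|x-\Pi x\|_0^2\big)^{1/2}.\tag{5}$$
This is an equivalent norm, and it is uniformly convex and uniformly smooth.

**Lemma 3.3.** *Let $\Pi$ be a bounded linear projection on $X$, and let $\Psi\subset\mathcal N(X)$ be a countable family of uniformly smooth norms. The following holds for a typical norm $N$. If $L\in\mathcal R(\tilde E)$ is a subspace on which two members of $\Psi$ are not proportional, then $P_L\Pi=\Pi P_L$.*

*Proof.* Let $N$ satisfy Lemma 3.1 for all the norms $\varphi$, $\chi_i$ and $\varphi+\chi_i$, where $\varphi\in\Psi$ and $i=1,2$. For some $\varphi\in\Psi$, the ratio $\varphi/N$ is not constant on $L\setminus\{0\}$. Hence
$$\Omega=\{x\in L\setminus\{0\}:(\varphi/N)'(x)|_L\ne0\}$$
is a nonempty open subset of $L$. For $x\in\Omega$, the functional $\varphi'(x)$ vanishes on $L^\perp$. So does $\chi_i'(x)$, because Lemma 3.1 applies at $x$ to at least one of $\chi_i$ and $\varphi+\chi_i$.

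For $s\ge0$, define $W_s$ by
$$\langle w,W_sx\rangle=\langle\Pi w,j\Pi x\rangle+s\langle w-\Pi w,j(x-\Pi x)\rangle .$$
For $s>0$, this is the duality mapping of $\chi_s$. In particular, $W_1$ is strictly monotone. Since $W_sx$ is affine in $s$, it vanishes on $L^\perp$ for all $s\geq0$ and $x\in\Omega$.

Fix $x\in\Omega$ and put $x_s=\Pi x+s(x-\Pi x)$, so that $W_1x_s=W_sx$. For $s$ near $1$, we have $P_Lx_s\in\Omega$. Since $x_s-P_Lx_s\in L^\perp$, we get
$$\langle x_s-P_Lx_s,\;W_1x_s-W_1P_Lx_s\rangle=0.$$
Thus $x_s\in L$ for $s$ near $1$, and so $\Pi x\in L$. As $\Omega$ spans $L$, we obtain $\Pi L\subset L$.

Let $w\in L^\perp$ and $v=P_L\Pi w$. For all $x\in\Omega$,
$$\langle v,W_1x\rangle=\langle\Pi w,W_1x\rangle=\langle w,W_0x\rangle=0.$$
Applying this at $x$ and at $x+tv$ for small $t>0$, we get $v=0$ by strict monotonicity. Hence $\Pi L^\perp\subset L^\perp$. □

Suppose now that $X$ is isomorphic to $X\oplus X$. Using a fixed isomorphism, define operators on $X$ by
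$$\begin{gathered}\Pi_1(a,b)=(a,0),\qquad\Pi_2(a,b)=(a+b,0),\\ \Pi_3(a,b)=(0,a+b),\qquad R(a,b)=(-b,a).\end{gathered}$$
The $\Pi_i$ are projections, $R^2=-I$, and $R=2\Pi_1-\Pi_2+\Pi_3-I$.

**Theorem 3.4.** *Let $X$ be isomorphic to $X\oplus X$. The following holds for a typical norm $N$. If $0\in F\in\mathcal R(\tilde E)$, and $Y=\overline{\operatorname{span}}\,F$ is infinite-dimensional and invariant under $\Pi_1$ and $R$, then $F=Y$.*

*Proof.* Let $r=\chi_2/\chi_1$, where $\chi_s$ is given by (5) with $\Pi=\Pi_1$. Call a subspace *mixed* if $r$ is not constant on its nonzero vectors. By Lemma 3.3, for a typical norm, every mixed subspace in $\mathcal R(\tilde E)$ is invariant under $\Pi_1,\Pi_2,\Pi_3$, and hence under $R$.

The subspaces $\Pi_1Y$ and $(I-\Pi_1)Y$ of $Y$ are interchanged by $R$, so both are infinite-dimensional. On them, $r$ equals $1$ and $\sqrt2$, respectively. Therefore $Y$ and all hyperplanes of $Y$ are mixed.

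*Step 1. If $p\in F$ and $L(F,p)$ is mixed, then $K(F,p)=Y$.*

We use a tangency argument of Nagumo type. Put $K=K(F,p)$. For each $q\in K$, the subspace $L(K,q)\in\mathcal R(\tilde E)$ contains $L(F,p)$ and $q$. So it is mixed, and $Rq\in K(K,q)$.

Choose $m\geq3$ such that $t=\tan(\pi/m)$ satisfies $t\|R\|<1$. Given $k\in K$, the contraction principle gives $q\in K$ with $q=P_K(k+tRq)$. Since $(k-q)+tRq\in K(K,q)$, Lemma 2.1(ii) yields $q=k+tRq$. Thus $(I-tR)^{-1}K\subset K$. From $R^2=-I$, we have
$$(I-tR)^{-m}=-\cos^m(\pi/m)\,I .$$
Hence $K=-K$. So $K$ is a closed subspace of $Y$ containing $F-F$, that is, $K=Y$.

*Step 2. $F$ has an interior point in $Y$.*

Choose nonzero $\ell_1,\ell_2\in\operatorname{span}F$ with $r(\ell_1)\ne r(\ell_2)$. They lie in the span of finitely many points of $F$. So, after rescaling them, we find $z\in F$ such that $z+s_1\ell_1+s_2\ell_2\in F$ for all $s\in S=[-1,1]^2$. Choose $\rho>0$ such that any $\ell_1',\ell_2'$ with $\|\ell_i'-\ell_i\|<\rho$ span a mixed subspace. For $v\in Y$, put
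$$u(s)=z+v+s_1\ell_1+s_2\ell_2,\qquad g(s)=P_Fu(s).$$
Then $\|u(s)-g(s)\|\le2\|v\|$ on $S$.

A Lipschitzian mapping of $S$ into a reflexive space is differentiable almost everywhere [3]. At interior points of differentiability, $\partial_ig(s)\in L(F,g(s))$ and $\|\partial_ig(s)\|\le\|\ell_i\|$. Integrating first in $s_i$, we obtain
$$\int_S\langle\ell_i-\partial_ig(s),J\ell_i\rangle\,ds\le8\|v\|\,\|\ell_i\|\qquad(i=1,2).$$
The integrand is nonnegative. By uniform convexity, wherever $\|\partial_ig(s)-\ell_i\|\ge\rho$, it is at least a positive constant independent of $v$.

Therefore, if $\|v\|$ is small enough, $L(F,g(s))$ is mixed for all $s$ in a set $S'\subset S$ of measure greater than $2$. For $s\in S'$, Step 1 gives $u(s)-g(s)\in Y=K(F,g(s))$, and so $u(s)\in F$ by Lemma 2.1(ii). The set $S'$ contains some pair $s,-s$. By convexity, $z+v\in F$.

*Step 3. $F=Y$.*

Otherwise, the Minkowski functional $\mu$ of $F-z$ is a nonzero continuous convex function on $Y$. Since $Y$ is reflexive, $\mu$ is Fréchet differentiable on a dense set [8]. By homogeneity, it is differentiable at some point $p-z$ with $\mu(p-z)=1$. Then $p\in F$, and $K(F,p)$ is the half-space $\{w\in Y:\mu'(p-z)w\le0\}$. So $L(F,p)$ is a hyperplane of $Y$, and hence it is mixed. This contradicts Step 1. □

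## 4. Distortion

For a bounded sequence $\{x_n\}\subset X$, let $V\{x_n\}\subset\tilde X$ be the linear span of all the classes $[x_{n(k)}]$ with $n(k)\to\infty$. We say that $X$ has *property (D)* if there is a countable family $\Psi\subset\mathcal N(X)$ of uniformly smooth norms with the following property: for every weakly null sequence $\{x_n\}$ which is not norm null, two members of $\Psi$ are not proportional on $V\{x_n\}$.

The idea of distorting $\ell^p$ by the entropy function of Tsirelson's space [27] is due to Odell and Schlumprecht [22]. We need a version involving a bounded number of blocks, so we give a full proof.

Let $c_{00}^+$ be the set of finitely supported nonnegative sequences, and let $\Delta$ consist of those with sum $1$. For nonzero $y,y'$, write $y<y'$ if $\max\operatorname{supp}y<\min\operatorname{supp}y'$. Let $B$ be the smallest convex subset of $c_{00}^+$ which contains $0$, the unit vectors, and every vector
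$$\tfrac12(y_1+\dots+y_k),\qquad y_1<\dots<y_k\text{ in }B,\quad k\le\min\operatorname{supp}y_1.$$
We call these three kinds of vectors *generators*. The set $B$ is their convex hull.

Let $B_m$ be the convex hull of all sums of at most $m$ successive elements of $B$, including $0$. By induction on the construction of $B$, these sets lie in $[0,1]^{\mathbf N}$ and are closed under restriction to subsets of $\mathbf N$. Moreover, $B=B_1\subset B_m\subset mB$, and an element of $B_m$ supported in $[m,\infty)$ belongs to $2B$. For $h\in c_{00}^+$, put
$$e_m(h)=\sup_{y\in B_m}\sum_{i\in\operatorname{supp}h}h(i)\log y(i),\qquad g_m(h)=e_m(h)-e_1(h).$$
These are finite and positively homogeneous. For $h\in\Delta$, the number $g_m(h)$ is nondecreasing in $m$ and lies in $[0,\log m]$. It is at most $\log2$ if $\min\operatorname{supp}h\ge m$.

**Lemma 4.1.** *Each $g_m$ is uniformly continuous on $\Delta$ for the $\ell^1$-norm. Given $h_1<h_2<\cdots$ in $\Delta$, let $\Delta(d,n)$ be the set of convex combinations of at most $d$ of the vectors $h_n,h_{n+1},\dots$. Then there are $m,d\in\mathbf N$ and $\eta>0$ such that the oscillation of $g_m$ on $\Delta(d,n)$ exceeds $\eta$ for every $n$.*

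*Proof.* Let $h,h'\in c_{00}^+$ have sums $1-\theta$ and $\theta$, and put $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$. Then
$$e_m(h)+e_m(h')-H(\theta)\le e_m(h+h')\le e_m(h)+e_m(h').$$
The left inequality follows by testing with $(1-\theta)y+\theta y'$, where $y,y'\in B_m$. Hence
$$|g_m(h+h')-g_m(h)|\le H(\theta)+\theta\log m.$$
Comparing two elements of $\Delta$ with their pointwise minimum, we get uniform continuity.

For $f_1<\dots<f_d$ in $\Delta$, let $\bar f$ be their average and put
$$D=D(f_1,\dots,f_d)=\frac1d\sum_{i=1}^de_1(f_i)-e_1(\bar f)\ \ge0 .$$
We shall use three inequalities:
$$g_{dm}(\bar f)\ge D+\frac1d\sum_{i=1}^dg_m(f_i),\tag{6}$$
$$g_m(\bar f)\le D+\frac md,\tag{7}$$
$$2D(f_1,f_2)\ge\log2-g_k(f_2),\quad\text{where }k=\max\operatorname{supp}f_1.\tag{8}$$

If $y_i\in B_m$ is supported in $\operatorname{supp}f_i$ for each $i$, then $\sum y_i\in B_{dm}$. So $e_{dm}(\bar f)\ge\frac1d\sum e_m(f_i)$, which is (6).

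Between $m$ successive sets and $d$ successive sets, there are at most $m+d$ intersecting pairs. So, for $y\in B_m$, there are $a_i\ge0$ with $\sum a_i\le m+d$ such that the restriction of $y$ to $\operatorname{supp}f_i$ lies in $a_iB$. By concavity of the logarithm, $e_m(\bar f)\le\frac1d\sum e_1(f_i)+\log(1+m/d)$. This gives (7).

To prove (8), write $y\in B$ as a convex combination of generators. Let $\theta$ be the total weight of those whose support meets $[1,k]$. The restriction of each of these to $(k,\infty)$ lies in $\frac12B_k$. Hence the restrictions of $y$ to $[1,k]$ and to $(k,\infty)$ lie in $\theta B$ and $(1-\theta/2)B_k$, respectively. Since $\theta(1-\theta/2)\le1/2$, we obtain
$$2e_1\big((f_1+f_2)/2\big)\le e_1(f_1)+e_k(f_2)-\log2,$$
which is (8).

Suppose that the second assertion of the lemma fails. The sets $\Delta(d,n)$ decrease in $n$ and increase in $d$. So there are numbers $c_m$ such that, for all $m$ and $d$,
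$$\lim_{n\to\infty}\ \sup_{h\in\Delta(d,n)}|g_m(h)-c_m|=0 .$$
The sequence $\{c_m\}$ is nondecreasing and lies in $[0,\log2]$. Put
$$D_d=\lim_{n\to\infty}\ \sup_{n\le n_1<\dots<n_d}D(h_{n_1},\dots,h_{n_d}).$$
By (6), $D_d\le c_{dm}-c_m$ for every $m$, and so $D_d=0$. By (7), $c_m\le m/d$ for every $d$, and so $c_m=0$. Now apply (8) to $h_n$ and $h_{n'}$, and let first $n'$ and then $n$ tend to infinity. We get $2D_2\ge\log2$, a contradiction. □

**Theorem 4.2.** *The spaces $\ell^p$ for $1<p<\infty$ and $L^p[0,1]$ for $2\le p<\infty$ have property (D).*

*Proof.* It suffices to find a countable family $\mathcal G$ of even, uniformly continuous functions on the unit sphere of $X$ such that, for each sequence in the definition of (D), some $g\in\mathcal G$ is not constant on the unit sphere of $V\{x_n\}$.

In fact, let $g\in\mathcal G$, and let $\alpha<\beta$ be rationals for which $S_1=\{g\le\alpha\}$ and $S_2=\{g\ge\beta\}$ are nonempty. These sets are symmetric and at a positive distance $\eta$. The norm
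$$\max\Big\{\tfrac12\|x\|_0,\ \sup_{a\in S_1}|\langle x,ja\rangle|\Big\}$$
equals $1$ on $S_1$ and is at most $\max\{1/2,\,1-2\delta_X(\eta)\}<1$ on $S_2$. Choose a uniformly smooth norm $\varphi$ so close to it that $\inf_{S_1}\varphi>\sup_{S_2}\varphi$. These countably many norms $\varphi$, together with $\|\cdot\|_0$, form the required family $\Psi$.

Passing to a subsequence only decreases $V\{x_n\}$. Normalizing a sequence whose norms have a positive limit, or adding a norm null sequence, does not change it. So we may assume that $\|x_n\|_0=1$.

Let $X=\ell^p$. We may assume that $\{x_n\}$ is a block sequence. The functions $x\mapsto g_m(\{|x(i)|^p\}_i)$ extend to even, uniformly continuous functions on the unit sphere. Apply Lemma 4.1 to $h_n=\{|x_n(i)|^p\}_i$. For every $k$, we get unit vectors $u_k,u_k'$ at which the $m$-th function differs by more than $\eta$. Each of them is a linear combination of at most $d$ of the vectors $x_k,x_{k+1},\dots$. Since $d$ is fixed and the coefficients are bounded, $[u_k]$ and $[u_k']$ belong to $V\{x_n\}$. This settles $\ell^p$, and hence also $L^2$. Let $\mathcal G_2$ be the family obtained for $L^2$.

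Let $X=L^p$ with $p>2$. The Mazur mapping $Mx=|x|^{p/2}\operatorname{sgn}x$ is uniformly continuous from the unit sphere of $L^p$ to that of $L^2$ [3]. Let $\mathcal G$ consist of the functions
$$\|x\|_2,\qquad\|x\|_2\,g(x/\|x\|_2),\qquad g(Mx)\qquad(g\in\mathcal G_2).$$
They are even and uniformly continuous on the unit sphere of $L^p$. We may assume that $\|x_n\|_2\to c$.

Suppose that $c>0$. Then $\{x_n\}$ is weakly null and not norm null in $L^2$. If $\|\cdot\|_2$ is constant on the unit sphere of $V\{x_n\}$, the inclusion maps this sphere onto the sphere of radius $c$ of the corresponding space for $L^2$. So a function of the first or second kind is not constant.

Suppose that $c=0$. By [16], we may assume that the $x_n$ have disjoint supports. Then $\{Mx_n\}$ is orthonormal, and $M$ maps the unit sphere of $V\{x_n\}$ onto that of $V\{Mx_n\}$. So a function of the third kind is not constant. □

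## 5. Strong Convergence

Combining sections 3 and 4, we obtain the main result.

**Theorem 5.1.** *Let $X$ be a separable, uniformly convex and uniformly smooth Banach space isomorphic to $X\oplus X$, and suppose that $X$ or $X^*$ has property (D). Then, for a typical norm $N$, every nonexpansive mapping of $E=(X,N)$ into itself is either a translation or demicompact. In particular, this holds for $X=\ell^p$ and $X=L^p[0,1]$, $1<p<\infty$.*

*Proof.* The last assertion follows from the first and Theorem 4.2. Let $\Psi$ be the family given by (D), and let $N$ satisfy Lemma 3.2 and Theorem 3.4. If $X$ has (D), we also require that $N$ satisfy Lemma 3.3 for $\Psi$ and each $\Pi_i$. Otherwise, we require that its dual norm satisfy Lemma 3.3 on $X^*$ for $\Psi$ and each $\Pi_i^*$. These conditions hold for a typical norm.

Let $T:E\to E$ be nonexpansive and not demicompact. Adding a constant to $T$, we may assume that there is a bounded sequence $\{x_n\}$ with $x_n-Tx_n\to0$ and $\inf_{n\ne m}\|x_n-x_m\|>0$. We shall prove that $T=I$. Passing to a subsequence, we may assume that $\{x_n\}$ converges weakly. Its limit is a fixed point of $T$. After a translation of the space, we have $x_n\rightharpoonup0$ and $T0=0$.

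Let $F$ be the fixed point set of $T$ in $\tilde E$, and put $Y=\overline{\operatorname{span}}\,F$. Then $V\{x_n\}\subset Y$, and $Y\in\mathcal R(\tilde E)$ by Lemma 2.1. The classes $[x_{k+i}]_k$, $i\in\mathbf N$, form a bounded separated sequence in $F$. So $Y$ is infinite-dimensional.

We claim that $P_Y$ commutes with each $\Pi_i$. If $X$ has (D), this follows at once from Lemma 3.3. Suppose that $X^*$ has (D). The adjoint $P_Y^*$ is a linear projection of norm one, so it is the sunny nonexpansive retraction onto its range. This range is the annihilator of $Y^\perp$, and it contains $JY$.

Since $J^{-1}$ is continuous, $\{Jx_n\}$ has no convergent subsequence. Passing to a subsequence, we may assume that it is separated and weakly convergent. Then $y_n=Jx_{2n}-Jx_{2n+1}$ is weakly null and not norm null. Since $J[x_{n(k)}]=[Jx_{n(k)}]$, the range of $P_Y^*$ contains $V\{y_n\}$. By Lemma 3.3, $P_Y^*$ commutes with each $\Pi_i^*$. This proves the claim.

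Hence $Y$ is invariant under $\Pi_1$ and $R$, and Theorem 3.4 gives $F=Y$. Put $\ell=[x_k]$. Then $\ell\ne0$, $f(\ell)=0$ for all $f\in X^*$, and every multiple of $\ell$ is a fixed point of $T$. Therefore
$$\|\ell+sTy\|\le\|\ell+sy\|\qquad(y\in X,\ s\in\mathbf R).$$
By Lemma 3.2, $Ty=\theta(y)y$ with $|\theta(y)|\le1$ for all $y\in X$. Taking limits along $\mathcal U$, we see that $w-Tw$ is a scalar multiple of $w$ for every $w\in\tilde E$.

On the other hand, $I-T$ is accretive, and so
$$\langle w-Tw,\;J(w-t\ell)\rangle\ge0\qquad(t\in\mathbf R).$$
Dividing by $|t|$ and letting $t\to\pm\infty$, we get $\langle w-Tw,J\ell\rangle=0$. Thus $Tw=w$ whenever $\langle w,J\ell\rangle\neq0$. Such $w$ are dense in $\tilde E$, and so $T=I$. □

**Theorem 5.2.** *Let $E$ be as in the conclusion of Theorem 5.1, and let $A\subset E\times E$ be an m-accretive operator with $A^{-1}0\ne\emptyset$. If $\{\lambda_n\}\subset(0,\infty)$ and $\limsup_{n\to\infty}\lambda_n>0$, then the sequence (1) converges strongly to an element of $A^{-1}0$. The convergence is uniform for $x$ in bounded subsets of $E$.*

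*Proof.* We may assume that $0\in A^{-1}0$. Choose $\lambda\in(0,1]$ such that $\lambda_n\ge\lambda$ for infinitely many $n$, and let $b,\varepsilon>0$. The mapping $J_1$ has a fixed point, so it is either the identity or demicompact. In both cases, there is $\delta\in(0,b)$ such that
$$\|y\|\le b,\quad\|y-J_1y\|<\delta\quad\Longrightarrow\quad\operatorname{dist}(y,A^{-1}0)<\varepsilon.\tag{9}$$

Let $\|x\|\le b$. By accretivity,
$$\|x_{n+1}\|\le\|(x_n+x_{n+1})/2\|\le\|x_n\|.$$
If $\|x_n-x_{n+1}\|\ge\lambda\delta$, then $\|x_n\|\ge\lambda\delta/2$, and uniform convexity gives
$$\|x_{n+1}\|\le\|x_n\|-\frac{\lambda\delta}{2}\,\delta_E\Big(\frac{\lambda\delta}{b}\Big).$$
The number of such indices is therefore bounded independently of $x$. So there is $n_0$, independent of $x$, such that some $n\le n_0$ satisfies $\lambda_n\ge\lambda$ and $\|x_n-x_{n+1}\|<\lambda\delta$.

By (2) and (9), $\|x_{n+1}-z\|<\varepsilon$ for some $z\in A^{-1}0$. Hence $\|x_m-z\|<\varepsilon$ for all $m>n_0$. Thus $\{x_n\}$ is a Cauchy sequence, uniformly for $\|x\|\le b$, and its limit belongs to the closed set $A^{-1}0$. □

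## 6. Application

Theorem 5.1 also strengthens the classical weak convergence theorems for nonexpansive mappings. Each of the following three statements fails for the usual norm of $\ell^2$; see [11] for (i) and [2] for (ii), and take a diagonal operator with eigenvalues $1-1/n$ for (iii).

**Theorem 6.1.** *Let $E$ be as in the conclusion of Theorem 5.1, and let $T:E\to E$ be nonexpansive with $F(T)\neq\emptyset$.*

(i) *If $\{t_n\}\subset[0,1]$ and $\sum_{n=1}^\infty t_n(1-t_n)=\infty$, then every sequence given by $x_{n+1}=(1-t_n)x_n+t_nTx_n$ converges strongly to a fixed point of $T$.*

(ii) *For every $x\in E$, the means $S_nx=\frac1n\sum_{k=0}^{n-1}T^kx$ converge strongly to a fixed point of $T$.*

(iii) *If $T$ is linear, then $\{S_n\}$ converges in the operator norm.*

*Proof.* We may assume that $T\ne I$, so that $T$ is demicompact. Closed balls centered at a fixed point are invariant under $T$.

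In (i), $x_n-Tx_n\to0$ by Groetsch's theorem [12]. So a subsequence converges strongly to some $z\in F(T)$. Since $\|x_n-z\|$ is nonincreasing, $x_n\to z$.

In (ii), Bruck's theorems for uniformly convex spaces with a Fréchet differentiable norm [6, 7] show that $\{S_nx\}$ converges weakly to a fixed point and that $S_nx-TS_nx\to0$. By demicompactness, the sequence is relatively compact, and so it converges strongly.

In (iii), demicompactness implies that $\ker(I-T)$ is finite-dimensional and that $I-T$ is bounded below on a closed complement of it. So $I-T$ has closed range, and the uniform ergodic theorem [19] applies. □

We do not know whether Theorem 5.1 holds in every separable superreflexive space. Nor do we know whether Theorem 5.2 extends to accretive operators which only satisfy a range condition on a closed convex set, as in [18, 20].
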